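# The Price of Random Excitation in Robust Data-Driven Control with Actuation Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust data-driven controller accepts an input only if it enforces a certificate inequality for every Lipschitz model consistent with the data. The controller of Taylor et al. does so by treating each sample separately. We determine what can be gained by treating samples jointly, at a given state of a system with $n$ states, $m$ inputs and known drift. Suppose that states are sampled independently and uniformly, inputs are isotropic, $n\ge 2m$, and the true model error is constant, possibly zero. With probability $1-O(e^{-cn})$, no method can then certify an input even one sample before this controller becomes feasible. This yields the sharp worst-case sample complexity under a gain margin. For $n=2m$ it is of order $(27/4)^{m/2}\approx 2.6^m$ samples per resolution cell. No non-adaptive experiment lowers this order for the controller of Taylor et al. Repeating states and pooling their samples lowers it to $m$, which is optimal among non-adaptive experiments for $n\ge4$.

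## I. Introduction

Stability and safety of nonlinear systems are commonly enforced by requiring each input to satisfy a Lyapunov or barrier inequality [1]. When the effect of the input is uncertain, this inequality must be verified from measurements. It is therefore important to know how many measurements are needed, and whether that number is due to the controller or to the experiment.

Taylor et al. [2] combine each sample with a Lipschitz bound to obtain one convex constraint on the model error at the current state. Their controller, which we call the *per-sample controller*, is robust to all errors that satisfy these constraints. They characterize its feasibility and advocate dense state coverage with targeted inputs, but do not count samples. Castañeda et al. [3] characterize feasibility of a Gaussian process counterpart and ask what it requires of the data distribution. Input alignment guides data selection in [4], and targeted exploration outperforms random exploration in the simulations of [5].

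Set-membership methods [6] can also propagate information between samples [7], [8]. A less conservative use of the same data might thus be expected to need far fewer samples. The recent minimax bounds of [9] concern a different problem, that of learning from expert records. We know of no earlier sharp bound, valid for all methods, on the cost of random input directions in this setting.

**Our contribution:** We count samples per resolution cell of the state space, which separates this cost from the familiar cost of covering the states. Let $\mu=\mathbb E|u^{(1)}|^n$, where $u^{(1)}$ is one coordinate of a uniform unit vector in $\mathbb R^m$. For known drift, a gain margin, and large $n\ge2m$, Corollary 2 gives the following worst-case counts up to absolute constants.

| | Per-sample controller | Best possible method |
|---|---|---|
| Independent random samples | $1/\mu$ | $1/\mu$ |
| Best non-adaptive experiment | $1/\mu$ | $m$ |

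*Table I. Samples per cell. For $n=2m$, $1/\mu$ has order $(27/4)^{m/2}$.*

Improving only the controller, or only the non-adaptive experiment, gains at most a constant factor. Improving both can gain an exponential factor. The main result, Theorem 2, sharpens the first row. For constant model error, the per-sample controller and the best method succeed at exactly the same sample with high probability. Section IV gives weaker bounds for varying errors, bounded inputs and $m>n/2$.

Our notion of certification follows data informativity [10]. Indistinguishable models, and the comparison of random with optimal information, are standard in information-based complexity [11]. The usual construction perturbs the model in a ball containing no data. Here the ball can contain exponentially many samples, and the perturbation must lie in a prescribed hyperplane at each of them. This is a Lipschitz selection problem. General selection theorems [12] inflate the Lipschitz constant, and any inflation enters the sample count to the power $n$. We construct a selection with no inflation. The conclusion resembles the hitting time theorems for random geometric graphs [13].

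## II. Background

This section defines certification and the sampling model. Vector norms are Euclidean. The letters $c,K$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We set $0^0=1$.

### A. Control Certificate Functions

Consider the system

$$\dot x=f(x)+\big(\hat g(x)+\tilde g(x)\big)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$

The maps $f$ and $\hat g$ are known. The error $\tilde g$ is known only to be $L$-Lipschitz in the spectral norm. All proofs also apply to the Frobenius norm.

Let $\mathtt C$ be a control certificate function with comparison function $\alpha$, so that inputs must enforce $\dot{\mathtt C}\le-\alpha(\mathtt C)$. Fix a state $x$ with $\nabla\mathtt C(x)\ne0$, and define

$$\nu=\frac{\nabla\mathtt C(x)}{\|\nabla\mathtt C(x)\|},\qquad \delta=\nu^\top f(x)+\frac{\alpha(\mathtt C(x))}{\|\nabla\mathtt C(x)\|},\qquad a(y)=\big(\hat g(x)+\tilde g(y)\big)^\top\nu .$$

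The certificate inequality at $x$ becomes

$$\delta+a(x)^\top u\le0. \tag{1}$$

We assume $\delta>0$, since otherwise $u=0$ works without data. We call $a(x)$ the gain.

**Definition 1 (Margin).** Let $\gamma>0$ and $\ell=\gamma/L$. The system has *margin* $\gamma$ at $x$ if $\|a(y)\|\ge\gamma$ whenever $\|y-x\|\le\ell$. It is *flat* if $\tilde g$ is constant and the resulting constant vector $a$ has norm $\gamma$.

Every system with $\|a(x)\|\ge2\gamma$ has margin $\gamma$. A system with an exact nominal model and nonzero gain is flat, with $\gamma=\|a\|$. The controller is told neither property.

### B. Certification from Data

The data are $N$ triples $(x_i,u_i,F_i)$ with $F_i=\tilde g(x_i)u_i$. By homogeneity we take $\|u_i\|=1$.

**Definition 2 (Certified Input).** The data *certify* $u$ at $x$ if (1) holds for every $L$-Lipschitz error that produces the same data.

The per-sample controller is feasible at $x$ if some $u$ satisfies

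$$\delta+\nu^\top(\hat g(x)+A)u\le0\quad\text{for all }A\in\mathcal U(x), \tag{2}$$

where

$$\mathcal U(x)=\{A:\ \|Au_i-F_i\|\le L\|x-x_i\|\ \text{ for all } i\}.$$

This is the robust constraint of [2] when the drift is known. Every solution of (2) is certified. Lower bounds for certification remain valid with unknown drift or bounded noise, since both enlarge the set of consistent models.

We will use Kirszbraun's theorem [14]: an $L$-Lipschitz map from any subset of $\mathbb R^n$ to $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^n$.

### C. Sampling

Let $\mathcal X\subset\mathbb R^n$ be a bounded region of positive volume, and let $B_r$ be the ball of radius $r$ about the origin. Define

$$V=\operatorname{vol}(\mathcal X)/\operatorname{vol}(B_\ell),\qquad M=N/V.$$

Thus $V$ counts resolution cells and $M$ counts samples per cell. Call $x$ *interior* if $x+B_\ell\subseteq\mathcal X$.

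In the *random design*, the $x_i$ are uniform on $\mathcal X$, the $u_i$ are uniform on the unit sphere, and all are independent. After normalization this includes isotropic Gaussian inputs. Let $T_{\rm ps}$ be the first $N$ for which (2) is feasible, and $T_*$ the first $N$ for which some input is certified. Then $T_*\le T_{\rm ps}$.

## III. Random Excitation

In this section we compute $T_{\rm ps}$ and compare it with $T_*$. Call a field $\phi:\mathbb R^n\to\mathbb R^m$ *hidden* from the data if $\phi(x_i)^\top u_i=0$ for every $i$.

**Lemma 1 (Feasibility and Hidden Fields).**

(a) Constraint (2) is feasible if $|a(x_i)^\top u_i|>L\|x-x_i\|$ for some $i$. For a flat system the converse holds.

(b) Let $\tilde g$ be $\kappa L$-Lipschitz, with $0\le\kappa<1$. Suppose that a hidden field $\phi$ is $(1-\kappa)L$-Lipschitz and that $\phi(x)=\sigma a(x)$, with $0<\sigma\le1$. Then every certified input satisfies $(1-\sigma)\|a(x)\|\|u\|\ge\delta$. In particular, no input is certified if $\sigma=1$.

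*Proof.* (a) For every $A\in\mathcal U(x)$, the number $\nu^\top(\hat g(x)+A)u_i$ is within $L\|x-x_i\|$ of $a(x_i)^\top u_i$. It therefore has a fixed sign and is bounded away from zero, so a multiple of $u_i$ satisfies (2). If the system is flat and no such $i$ exists, then $A=\tilde g-\nu a^\top$ lies in $\mathcal U(x)$. For this $A$, (2) reads $\delta\le0$.

(b) The error $\tilde g-\nu\phi^\top$ is $L$-Lipschitz and produces the same data. Its gain at $x$ is $(1-\sigma)a(x)$. ∎

To describe $\mu$, define for $\beta\ge0$

$$\rho(\beta)=\max_{0\le t\le1}t(1-t^2)^{\beta/2}=\left(\frac{\beta^\beta}{(1+\beta)^{1+\beta}}\right)^{1/2}. \tag{3}$$

**Theorem 1 (Per-Sample Complexity).** Under the random design, a system with margin $\gamma$ at an interior state satisfies

$$\mathbb P(T_{\rm ps}>N)\le(1-\mu/V)^N,$$

with equality for flat systems. Moreover, $\mu\asymp\rho\big((m-1)/n\big)^n$.

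*Proof.* By rotation invariance, each sample meets the condition in Lemma 1(a) with probability at least

$$\mathbb P\big(\|x-x_i\|<\ell|u_i^{(1)}|\big)=\mu/V.$$

Equality holds for flat systems, and independence gives the first claim. The beta integral gives

$$\mu=\frac{\Gamma(\frac{n+1}2)\,\Gamma(\frac m2)}{\sqrt\pi\,\Gamma(\frac{m+n}2)}. \tag{4}$$

By Stirling's formula, $\Gamma(\frac{k+1}2)\asymp(k/(2e))^{k/2}$ for integers $k\ge0$. Apply this with $k=n$, $m-1$ and $m+n-1$. ∎

For the lower bound, translate and rescale so that $x=0$ and $\gamma=L=\ell=1$. Then $a$ is a unit vector. For a state $y$ and a unit input $u$, set

$$r=\|y\|,\qquad t=|a^\top u|,\qquad s=\sqrt{1-t^2},\qquad p=\Big(s-\sqrt{(r^2-t^2)_+}\Big)_+,$$

and define

$$\Phi(y,u)=\frac ps\big(a-(a^\top u)u\big),$$

with $\Phi=0$ when $s=0$. For $r\ge t$, this is the shortest vector orthogonal to $u$ within distance $r$ of $a$. The map $\Phi$ is continuous, has norm $p\le s$, and vanishes for $r\ge1$. In addition,

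$$\|a-\Phi\|^2=t^2+(s-p)^2=1+p^2-2ps=r^2\qquad\text{if } t\le r\le1. \tag{5}$$

Each value of $\Phi$ depends on only one sample. The next lemma shows that these values are nevertheless compatible, unless a sample or a pair of samples is very atypical. Subscripts refer to samples.

**Lemma 2 (Two-Sample Inequality).** There is an absolute $\varepsilon\in(0,1)$ with the following property. Let $0\le\beta\le1/2$ and $\lambda=e^{-2\varepsilon}\rho(\beta)$. Take two samples with $r_1,r_2\le2$. Put $q_i=r_is_i^\beta$, and let $\theta$ be the angle between $x_1$ and $x_2$. If

$$q_1\ge\lambda,\qquad q_2\ge\lambda,\qquad q_1q_2\sin\theta\ge\lambda^2, \tag{6}$$

then $\|\Phi_1-\Phi_2\|<\|x_1-x_2\|$.

*Proof.* We first prove the claim with $\lambda=\rho=\rho(\beta)$. The last condition in (6) gives $x_1\ne x_2$. If $r_1,r_2\ge1$, then $\Phi_1=\Phi_2=0$ and the claim holds. This covers $\beta=0$, where $\rho=1$. So assume $\beta>0$ and $r_1<1$.

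Put $s_*=\sqrt{\beta/(1+\beta)}$ and $t_*=1/\sqrt{1+\beta}$, so that $\rho=t_*s_*^\beta$. The weighted arithmetic-geometric mean inequality gives

$$s_*^2/\rho^2=\beta^{1-\beta}(1+\beta)^\beta<(1-\beta)\beta+\beta(1+\beta)=2\beta\le1. \tag{7}$$

By (3) and (6), $r_is_i^\beta\ge\rho\ge t_is_i^\beta$ and $s_i>0$. Hence $r_i\ge t_i$, and (5) applies whenever $r_i<1$.

*1) One sample.* We show that a sample with $r<1$ satisfies

$$p\le s_*,\qquad pq\le s_*\rho. \tag{8}$$

For $w>0$, define

$$H(w)=\max_{z\ge0}\,(1+w^2-2wz)z^{2\beta}=k_\beta(1+w^2)^{1+2\beta}w^{-2\beta},$$

where $k_\beta>0$ depends only on $\beta$. The maximizer is $z=\beta(1+w^2)/((1+2\beta)w)$. It equals $s_*$ when $w=s_*$, so $H(s_*)=\rho^2$.

The function $w\mapsto1+w^2-2ws$ is strictly decreasing on $[0,s]$. If $p>s_*$, then (5) gives

$$q^2<(1+s_*^2-2s_*s)s^{2\beta}\le\rho^2,$$

contradicting (6). Thus $0<p\le s_*$. Since $w^2H(w)$ is increasing, $p^2q^2\le p^2H(p)\le s_*^2\rho^2$. This proves (8).

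*2) The case $r_2\ge1$.* Here $\Phi_2=0$. By (8), (7) and (6),

$$\|\Phi_1-\Phi_2\|=p_1<\rho^2/q_1\le r_2\sin\theta\le\|x_1-x_2\|.$$

*3) The case $r_2<1$.* The vector $a-\Phi_i$ has length $r_i$. Its angle $\omega_i$ with $a$ satisfies

$$r_i\cos\omega_i=1-p_is_i>0,\qquad r_i\sin\omega_i=p_it_i.$$

Thus $\sin\omega_i\le p_i\le s_*\le1/\sqrt3$, and $\omega_i<\pi/4$.

Suppose that $\|\Phi_1-\Phi_2\|\ge\|x_1-x_2\|$. By the law of cosines, $\theta$ is at most the angle between $a-\Phi_1$ and $a-\Phi_2$. Hence $\theta\le\omega_1+\omega_2<\pi/2$. Expanding the sine and using $t_is_i^\beta\le\rho$, we obtain

$$\rho^2\le q_1q_2\sin(\omega_1+\omega_2)\le\rho\Big[p_1(1-p_2s_2)s_2^\beta+p_2(1-p_1s_1)s_1^\beta\Big]. \tag{9}$$

With $s_1,s_2$ fixed, the bracket is affine in each $p_i$. Its maximum over $[0,s_*]^2$ is therefore attained at a corner. At a corner with a zero coordinate it is at most $s_*<\rho$. At $(s_*,s_*)$ it is at most

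$$2s_*\max_{z\ge0}(1-s_*z)z^\beta=2s_*t_*\rho<\rho.$$

Here the maximizer is $z=s_*$, and $2s_*t_*<1$ because $s_*^2+t_*^2=1$ and $s_*\ne t_*$. This contradicts (9).

*4) Uniform slack.* Suppose that no $\varepsilon$ works, and take counterexamples with $\varepsilon\to0$. Only the spans of $x_1,x_2$ and of $a,u_1,u_2$ matter. We may therefore place these vectors in $\mathbb R^2$ and $\mathbb R^3$, and pass to a subsequence along which they and $\beta$ converge.

The maps $\Phi$ and $\rho$ are continuous, and the $r_i$ stay bounded away from zero. The map $(s,\beta)\mapsto s^\beta$ is upper semicontinuous. The limit thus satisfies (6) with $\lambda=\rho$, and also $\|\Phi_1-\Phi_2\|\ge\|x_1-x_2\|$. This contradicts the case already proved. ∎

We can now state the main result.

**Theorem 2 (Optimality to the Last Sample).** Let $n\ge2m$. For a flat system at an interior state, under the random design,

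$$\mathbb P(T_*=T_{\rm ps})\ge1-Ke^{-cn}.$$

More precisely, with this probability there is an $L$-Lipschitz field $\phi$ with $\phi(x)=a$ that is hidden from the first $T_{\rm ps}-1$ samples.

*Proof.* Normalize as above. By enlarging $K$ we may assume $n\ge3$. Take $\beta=(m-1)/n$ and $\rho=\rho(\beta)$, with $\varepsilon,\lambda$ from Lemma 2. Set

$$N_0=\lceil Ve^{\varepsilon n}\rho^{-n}\rceil.$$

By Theorem 1, $\mathbb P(T_{\rm ps}>N_0)\le\exp(-ce^{\varepsilon n})$.

*1) Atypical samples do not occur.* Let $S$ be the sine of the angle between a fixed vector and a uniform unit vector in $\mathbb R^d$, where $d\ge2$. Its density is proportional to $z^{d-2}/\sqrt{1-z^2}$ on $[0,1)$. The ratio of this density to $(d-1)z^{d-2}$ is increasing, so $\mathbb P(S\le z)\le z^{d-1}$. Consequently,

$$\mathbb E\,S^{-(d-1)\eta}\le(1-\eta)^{-1}\qquad\text{for } 0\le\eta<1.$$

If the states were uniform on $B_2$, the variables $r_1,r_2,s_1,s_2,\theta$ would be independent, with

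$$\mathbb E\,(r_i/2)^{-(n-2)}=\frac n2,\qquad \mathbb E\,s_i^{-\beta(n-2)}\le\frac n2,\qquad \mathbb E\,(\sin\theta)^{-(n-2)}\le n-1.$$

The middle bound also holds for $m=1$, where $\beta=0$. On $B_2$, the actual state density is at most $2^n/V$ times the uniform density. Markov's inequality therefore gives

$$\mathbb P(r_1\le2,\ q_1<\lambda)\le n^2\lambda^{n-2}/V,$$

$$\mathbb P(r_1,r_2\le2,\ q_1q_2\sin\theta<\lambda^2)\le n^5\lambda^{2(n-2)}/V^2.$$

Since $V\ge1$ and $\lambda\ge c$, we have $N_0\lambda^{n-2}/V\le Ke^{-\varepsilon n}$. Take a union bound over samples and pairs. Outside an event of probability $Kn^5e^{-\varepsilon n}$, condition (6) holds for every pair in $B_2$ among the first $N_0$ samples.

*2) The hidden field.* Assume this, and also that $T_{\rm ps}\le N_0$. Define

$$\phi(0)=a,\qquad \phi(x_i)=\Phi(x_i,u_i)\quad\text{for } i<T_{\rm ps}.$$

These points are almost surely distinct. We check that $\phi$ is 1-Lipschitz on them.

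- Lemma 1(a) gives $t_i\le r_i$. Hence $\|\phi(0)-\phi(x_i)\|=\min(r_i,1)$ by (5).
- Two samples in $B_2$ are covered by Lemma 2.
- If $r_j>2$, then $\Phi_j=0$. Either $r_i\ge1$ and $\Phi_i=0$, or $\|x_i-x_j\|>1\ge\|\Phi_i\|$.

Kirszbraun's theorem extends $\phi$ to a 1-Lipschitz hidden field. By Lemma 1(b), the first $T_{\rm ps}-1$ samples certify no input. ∎

Theorems 1 and 2 determine the worst-case complexity, including its constant. Fix $\eta\in(0,1)$ and let $n\to\infty$ with $2\le m\le n/2$. To certify an input at an interior state with probability $1-\eta$, for every system with margin $\gamma$, the random design needs

$$N=(1+o(1))\,\frac V\mu\ln\frac1\eta$$

samples. The per-sample controller attains this number.

*Remark 1.* The hidden field depends on the data. The lower bound thus concerns guarantees for every consistent model, as in [2]. It does not apply to statistical guarantees that may fail for some datasets, or to methods given further information such as the signs of the gains. The constants in Theorem 2 come from compactness and are not explicit.

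## IV. Extensions

This section relaxes three restrictions of Theorem 2: constant error, unbounded inputs and $n\ge2m$.

If $\|a(x)\|=\gamma$, the smallest input satisfying (1) has norm $\delta/\gamma$. For $0<\sigma\le1$, call $u$ *$\sigma$-efficient* if $(1-\sigma)\|u\|<\delta/\gamma$. Every input is 1-efficient.

**Corollary 1 (Varying Errors and Bounded Inputs).** Let $n\ge2m$ and $\|a(x)\|=\gamma$. Let $\tilde g$ be $\kappa L$-Lipschitz with $0\le\kappa<1$, and suppose that $x+B_{\ell/(1-\kappa)}\subseteq\mathcal X$. Under the random design:

(a) Some $\sigma$-efficient input is certified with probability at most

$$M\mu\left(\frac{\sigma}{1-\kappa}\right)^n+Ke^{-cn}.$$

(b) For a flat system, (2) has a $\sigma$-efficient solution with probability at least

$$1-(6n\sqrt m)^m\exp(-M\mu\sigma^n/2).$$

*Proof.* (a) Whether a field is hidden depends only on the pairs $(x_i,u_i)$. Apply Theorems 1 and 2 to a flat system with gain $\sigma a(x)$ and Lipschitz bound $(1-\kappa)L$. Outside an event of the stated probability, they supply the field required by Lemma 1(b).

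(b) Normalize as before. Each $A\in\mathcal U(x)$ has gain $a-z$, where $z=(\tilde g-A)^\top\nu$ satisfies $|z^\top u_i|\le r_i$. Put $\eta=\mu^{1/n}/(2n)$. Since $n\ge2$, we have $\mu^{1/n}\ge m^{-1/2}$. The unit sphere therefore has an $\eta$-net with at most $(3/\eta)^m\le(6n\sqrt m)^m$ points.

For a net point $v$, Minkowski's inequality gives

$$\mathbb P\big(r_i<\sigma(|v^\top u_i|-\eta)\big)\ge\frac{\sigma^n(\mu^{1/n}-\eta)^n}{V}\ge\frac{\sigma^n\mu}{2V}.$$

With the stated probability, every net point has such a sample. For $z\ne0$, choose $v$ within $\eta$ of $z/\|z\|$. Its sample satisfies $\|z\|(|v^\top u_i|-\eta)\le r_i$. As the net is finite, there is a $\sigma'<\sigma$ such that $\|z\|\le\sigma'$ for every $A\in\mathcal U(x)$. The input $u=-\delta a/(1-\sigma')$ satisfies (2) and is $\sigma$-efficient. ∎

For flat systems and large $n\ge2m$, a better controller can thus save at most a factor $O(m\ln n)$ under an input bound.

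**Theorem 3 (Many Inputs).** Consider a flat system at an interior state under the random design, with $n\ge2$.

(a) If $m\ge n/2$, then $\mathbb P(T_*\le N)\le KM(4/27)^{n/4}+Ke^{-cn}$.

(b) If $m\ge n$, then $\mathbb P(T_*\le N)\le KM\big(K\frac nm\ln\frac{em}n\big)^{n/2}$.

*Proof.* (a) Choose a subspace $E\ni a$ of dimension $\lfloor n/2\rfloor$. The normalized projections of the $u_i$ onto $E$ are uniform on its unit sphere. An $E$-valued field hidden from the projected inputs is also hidden from the original ones. Apply Theorems 1 and 2 in $E$, followed by Lemma 1(b). Here $\beta=1/2-O(1/n)$, so $\rho(\beta)^n\asymp(4/27)^{n/4}$.

(b) Normalize as before. For an absolute constant $K_0\ge2$ to be chosen, set

$$h=K_0\sqrt{(n/m)\ln(em/n)},\qquad D=Mh^n.$$

We must bound the probability by $KD$, so we may assume $D\le e^{-2}$. Suppose first that $h>1$. The field $(1-\|y\|)_+a$ is hidden unless a sample lies in $B_1$, which has probability at most $M\le D$.

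Now let $h\le1$. Join two samples when their states are within distance $h$. Let $P_i$ be the orthogonal projection onto the span of the inputs in the component of sample $i$. Put $k=\lfloor mh^2/64\rfloor$.

A component with more than $k$ vertices contains a tree on $k+1$ vertices through $i$. By Cayley's formula, the probability of this, given $x_i$, is at most

$$\binom Nk(k+1)^{k-1}(h^n/V)^k\le(eD)^k\le e^{-k}.$$

Given all the states, the range of $P_i$ is a uniformly random subspace. If its dimension is at most $k$, then $\mathbb E\|P_ia\|\le\sqrt{k/m}\le h/8$. A 1-Lipschitz function on the unit sphere of $\mathbb R^m$ exceeds its mean by $\tau$ with probability at most $2e^{-cm\tau^2}$ [15, Theorem 5.1.4]. By rotation invariance, it follows that

$$\mathbb P(\|P_ia\|>h/4\mid x_i)\le Ke^{-cmh^2}.$$

The expected number of samples in $B_2$ with $\|P_ia\|>h/4$ is therefore at most $KD(2/h)^ne^{-cmh^2}$. Since $2/h\le\sqrt{m/n}$, this is at most $KD$ for large $K_0$. A sample lies in $B_h$ with probability at most $D$.

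If neither kind of sample occurs, define

$$\phi(0)=a,\qquad \phi(x_i)=(1-r_i/2)_+(a-P_ia),$$

and treat the origin as a separate component. Within a component, $\phi$ is $\frac12$-Lipschitz. Points in different components have distance $d>h$, and their values differ by at most $d/2+h/2<d$. Kirszbraun's theorem and Lemma 1(b) complete the proof. ∎

By Theorem 1, $1/\mu\le K\big(e(1+m/n)\big)^{n/2}$. For fixed $n\ge2$ and growing $m$, the per-sample controller is thus optimal under the random design up to a factor $O((\ln m)^{n/2})$.

## V. Designed Excitation

In this section the states and inputs of the experiment may be chosen freely in advance. The lower bounds use the following family.

**Example 1 (Unknown Input Direction).** Let $\mathtt C(x)=\nu^\top x$ and $\hat g=0$, with any drift that makes $\delta>0$ on $\mathcal X$. Let $\tilde g$ be constant, with $a=\tilde g^\top\nu$ uniform on the sphere of radius $\gamma$. Draw $x$ uniformly from $\mathcal X$, independently of $a$. A design is *non-adaptive* if its pairs $(x_i,u_i)$ are jointly independent of $(x,a)$.

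For the upper bound, draw $J$ independent uniform states, and apply an orthonormal basis of inputs at each. Then $N=mJ$, and the data determine $\tilde g$ at these states. If $y$ is the one nearest to $x$, impose the single cone constraint

$$\delta+a(y)^\top u+L\|x-y\|\,\|u\|\le0. \tag{10}$$

This is the usual set-membership bound [6], applied after pooling the $m$ samples at $y$.

**Theorem 4 (Non-Adaptive Designs).**

(a) In Example 1, under any non-adaptive design, (2) is feasible with probability at most $M\mu$.

(b) In Example 1 with $n\ge4$, under any non-adaptive design, some input is certified with probability at most $4\sqrt{M/m}$.

(c) Every solution of (10) is certified. For a system with margin $\gamma$ at an interior state, (10) is feasible with probability at least $1-e^{-M/m}$.

*Proof.* Rescale so that $\gamma=L=1$. In (a) and (b), condition on the design.

(a) For each $i$, $\mathbb P(\|x-x_i\|<|a^\top u_i|)\le\mu/V$. Apply Lemma 1(a) and a union bound.

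(b) Order the samples by their distances $r_1\le r_2\le\cdots$ from $x$, and set $r_k=\infty$ for $k>N$. Almost surely $r_1>0$. Independently of $a$, choose an orthonormal basis $v_1,\dots,v_m$ such that $u_i\in\operatorname{span}(v_1,\dots,v_i)$ for $i\le\min(m,N)$. Define

$$\phi(y)=\sum_{k=1}^m(a^\top v_k)\Big(1-\frac{\|y-x\|}{r_k}\Big)_+v_k .$$

Then $\phi(x)=a$. Only terms with $k>i$ can be nonzero at $x_i$, so $\phi$ is hidden. Its squared Lipschitz constant is at most $\Lambda=\sum_k(a^\top v_k)^2r_k^{-2}$. By Lemma 1(b), certification requires $\Lambda>1$.

The expected number of samples within distance $r$ of $x$ is at most $Mr^n$, so $\mathbb P(r_k\le r)\le Mr^n/k$. Hence

$$\mathbb E\,r_k^{-n/2}\le\int_0^\infty\min\Big(1,\frac M{kz^2}\Big)dz=2\sqrt{M/k}.$$

The weights $(a^\top v_k)^2$ sum to one, and each has mean $1/m$ given $x$. Since $n\ge4$, the inequalities of Markov and Jensen give

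$$\mathbb P(\Lambda>1)\le\mathbb E\,\Lambda^{n/4}\le\frac1m\sum_{k=1}^m2\sqrt{M/k}\le4\sqrt{M/m}.$$

(c) Every consistent model has a gain at $x$ within $\|x-y\|$ of $a(y)$, so solutions of (10) are certified. If $\|x-y\|<1$, then $\|a(y)\|\ge1$, and a large multiple of $-a(y)$ satisfies (10). This event has probability $1-(1-1/V)^J\ge1-e^{-M/m}$. ∎

**Corollary 2 (Sample Complexity).** Let $n\ge2m$, with $n$ above an absolute constant. Suppose that interior states fill at least three quarters of the volume of $\mathcal X$. Require success with probability $1/2$ at a uniform random state, for every system with $\delta>0$ and margin $\gamma$ throughout $\mathcal X$. Then the least sufficient $M$ is given by Table I, up to absolute constants.

*Proof.* Theorem 1 gives success probability at least $\frac34(1-e^{-M\mu})$, and Theorem 4(c) gives at least $\frac34(1-e^{-M/m})$. These prove all four upper bounds.

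In Example 1, Theorems 1 and 2 bound the success probability of any method under the random design by $\frac14+M\mu+Ke^{-cn}$. This proves the lower bounds in the first row. For the second row, Theorem 4(a) forces $M\ge1/(2\mu)$ and Theorem 4(b) forces $M\ge m/64$. ∎

*Remark 2.* Assumption 1 of [2] states that $\mathtt C$ is a valid certificate for the true system. Restricting Definition 2 to such systems does not change Table I. In Example 1, project a hidden field radially onto the ball of radius $\gamma$, and multiply it by $1-\eta$. It remains hidden and $L$-Lipschitz. The perturbed gain now vanishes nowhere, so $\mathtt C$ remains valid. The gain at $x$ is $\eta a$, which defeats any given input for small $\eta>0$.

*Remark 3.* Targeted inputs escape these bounds. If the direction of $a$ is known in Example 1, one can take uniform states and $u_i=a/\gamma$. By Lemma 1(a), (2) is then feasible at an interior state with probability at least $1-e^{-M}$. The targeting advocated in [2] saves a factor of order $1/\mu$, where counting unknowns would suggest only $m$.

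## VI. Numerical Illustration

Theorems 1 and 4 give explicit probabilities and can be evaluated in small dimensions. Take $n=2m$, the dimensions of a fully actuated mechanical system. Then (4) gives

$$\frac1\mu=\prod_{j=0}^{m-1}\frac{m+2j}{1+2j}.$$

| Inputs $m$ | 1 | 3 | 7 | 13 |
|---|---|---|---|---|
| $1/\mu$ | 1 | 7 | 323 | 99,789 |

The penalty is absent for a single input, as in the pendulum studied in [2]. In Example 1 with 13 inputs, the per-sample controller needs more than 49,000 samples per cell to succeed with probability $1/2$, under any non-adaptive design. With 13 samples per cell, constraint (10) succeeds at each interior state with probability at least $1-1/e$.

## VII. Conclusion

For known drift, independent random samples and large $n\ge2m$, the controller of [2] has asymptotically optimal worst-case sample complexity for pointwise certification under a gain margin. On flat systems it is, with high probability, optimal to the last sample. Its cost is exponential in $m$ when $n=2m$. Repeating states and pooling their samples reduces the cost to order $m$ per cell, and no non-adaptive experiment achieves a smaller order. It remains open whether the equality of hitting times extends to all $m>n/2$, and what the corresponding law is for data collected along trajectories.
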